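\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newcommand{\bC}{{\bf C}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bU}{{\bf U}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cT}{{\cal T}}
\newcommand{\mL}{\mathbb{L}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\TV}[1]{\| #1 \|_{TV}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Sharp Le Cam Distance between Quantum Walks and Underdamped Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum walks and underdamped Langevin dynamics underlie fast algorithms in quantum and classical computation. Wang recently compared the two as statistical experiments. For a walk of $t$ steps randomized over a window of half-width $r=[\eta t]$, and a Langevin potential regularized at level $\epsilon$, Wang bounded the limiting Le Cam distance by $O(\eta^{1/2}+\epsilon^{1/2})$, and stated that it stays positive without randomization.

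We determine the distance at finite time. Its order is $r^{-1}\log(2r)+(r/t)^{1/2}+\epsilon^{1/2}$, which gives a necessary and sufficient condition for asymptotic equivalence. For every fixed window we find the exact limit as $t\to\infty$ and $\epsilon\to0$. Without randomization it equals $(\pi-2\kappa)/(\pi^2\cos\kappa)$, where $[\kappa,\pi/2-\kappa]$ is the range of the coin angle. Finally, the smallest distance achievable by any randomization has order $t^{-1/3}+\epsilon^{1/2}$, and a triangular window attains it.
\end{abstract}

\section{Introduction}

Quantum walks and momentum methods are two well-known routes to faster algorithms, the first for search on a quantum computer and the second for optimization and sampling on a classical one. When the output of either is used to learn an unknown parameter, Le Cam's deficiency distance measures how far one output can replace the other. Wang \cite{wang} initiated this comparison for coined walks on the line and underdamped Langevin dynamics. The present paper finds the size of the distance in Wang's model.

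On the quantum side, the position of the walker divided by the time $t$ converges weakly to the Konno distribution \cite{gjs,konno}. Hinrichs and Mittenb\"uhler \cite{hm} showed that the Kolmogorov distance to the limit has exact order $t^{-1/3}$. The individual probabilities oscillate around the limiting density, and their asymptotics are known in great detail for a fixed coin. See \cite{ambainis,kdsu,su,st} for these asymptotics, and \cite{scp} for the Fisher information that the position carries about the coin.

On the classical side, the comparison uses a Langevin process whose equilibrium, after a change of variable, is a regularized Konno distribution. Rates of convergence for such processes come from the theory of hypocoercivity. See \cite{dms,herau} for the $L^2$ method and \cite{chsg,cgp} for singular potentials. The potential needed here has jumps and degenerates as the regularization level $\epsilon$ decreases, so we require a rate that is explicit in $\epsilon$ and tolerates jumps.

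The closest earlier result, and the only one on this Le Cam distance known to us, is Theorem 1 of \cite{wang}. Its first part says that if uniform noise of half-width $r=[\eta t]$ is added to the position, the distance has upper limit $O(\eta^{1/2}+\epsilon^{1/2})$ as $t\to\infty$. Its second part says that without noise the lower limit is at least $c_0-O(\epsilon^{1/2})$ for some $c_0>0$. The argument for the second part \cite[Appendix A5]{wang} passes to a one-point parameter set. On such a set a constant kernel makes every deficiency zero, so that argument does not establish the claim. We use the model of \cite{wang} but none of its results.

We strengthen both parts. First, we obtain matching upper and lower bounds at finite time, for all windows $1\le r\le t$ and for $\epsilon$ as small as $t^{-1}\log^2t$. Second, we prove the nonequivalence and compute its constant, both for the raw position and for every fixed window. Third, we optimize over all Markov kernels and find the rate $t^{-1/3}+\epsilon^{1/2}$. The exponent $1/3$ agrees with that of \cite{hm}, but neither of our bounds follows from the Kolmogorov rate: the upper bound is in total variation, and the lower bound holds after arbitrary processing of the data.

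Section 2 describes the two models, states the theorems, and draws their consequences. Section 3 contains concluding remarks. All proofs are in the appendix.

\section{Main results on quantum walk and Langevin dynamics}

\subsection{Quantum walk}

Fix $\kappa\in(0,\pi/4)$. As in \cite{wang}, the parameter space $\Theta$ consists of all $\theta=(\varphi,\bU)$ with
\[
\varphi=\begin{pmatrix}e^{i\varsigma_1}\cos\vartheta\\ e^{i\varsigma_2}\sin\vartheta\end{pmatrix},\qquad
\bU=\begin{pmatrix}e^{i\gamma_1}\cos\phi&e^{i\gamma_2}\sin\phi\\ e^{-i\gamma_2}\sin\phi&-e^{-i\gamma_1}\cos\phi\end{pmatrix},
\]
where $\varsigma_1,\varsigma_2,\gamma_1,\gamma_2\in[-\pi/2,\pi/2]$, $\vartheta\in[0,\pi/2]$ and $\phi\in[\kappa,\pi/2-\kappa]$. The state $\psi_t:\mathbb Z\to\mathbb C^2$ starts from $\psi_0(n)=1\{n=0\}\varphi$ and evolves by
\[
\psi_{t+1}(n)=\diag(1,0)\,\bU\psi_t(n-1)+\diag(0,1)\,\bU\psi_t(n+1).
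\]
The measured position $X^q_t$ equals $n$ with probability $\|\psi_t(n)\|^2$. Put
\[
a=\cos\phi,\qquad b=\sin\phi,\qquad s=a\cos2\vartheta+b\sin2\vartheta\cos(\varsigma_1-\varsigma_2+\gamma_1-\gamma_2).
\]
Then $|s|\le1$, and the Konno distribution $\mQ$ has density
\begin{equation}\label{konno}
f(x)=\frac{b\,(1+sx/a)}{\pi(1-x^2)\sqrt{a^2-x^2}},\qquad |x|<a .
\end{equation}
For an integer $r\ge1$, let $X^q_{t,r}$ be $X^q_t$ plus an independent variable uniform on $\{1-r,2-r,\dots,r\}$. The variable $X^q_t(\eta)$ of \cite{wang} is $X^q_{t,[\eta t]}$. Since $X^q_t$ has the parity of $t$, it can be recovered from $X^q_{t,1}$. Thus $r=1$ is the case of no randomization.

\subsection{Langevin dynamics}

Let $\cT(y)=ae^{-|y|}\sgn y$. The density that $\cT$ carries to $f$ is
\begin{equation}\label{gdef}
g(y)=\frac{b\,e^{-|y|}\,(1+se^{-|y|}\sgn y)}{\pi(1-a^2e^{-2|y|})\sqrt{1-e^{-2|y|}}}.
\end{equation}
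(The formula in \cite{wang} is the mirror image of this one. Reflection changes no deficiency.) Let $g_\epsilon$ be obtained by replacing $g$ on $\{|y|<-\log(1-\epsilon)\}$ by its mean value over that interval. The classical observation is $X^c_t(\epsilon)=t\,\cT(Y_t)$, where
\begin{equation}\label{sde}
dY_t=V_t\,dt,\qquad dV_t=-V_t\,dt-\Psi'(Y_t)\,dt+\sqrt2\,dB_t,\qquad (Y_0,V_0)\sim\rho_0,
\end{equation}
and $B_t$ is a standard Brownian motion.

The potential in \cite{wang} is $-\log g_\epsilon$. It has jumps, so (\ref{sde}) needs an interpretation that retains the intended equilibrium $g_\epsilon$. We take $\Psi=-\log\tilde g$, where $\tilde g$ is the convolution of $g_\epsilon$ with any smooth probability density supported in $[-\sigma,\sigma]$. Here $0<\sigma\le t^{-2}$, with $t$ the observation time. All results are uniform in this choice, and they also hold for any weak limit point of the law of $Y_t$ as $\sigma\to0$. We assume that the initial density is fixed and satisfies
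\begin{equation}\label{init}
\iint\rho_0(y,v)^2e^{|y|+v^2/2}\,dy\,dv<\infty .
\end{equation}
This holds for the standard normal density and for bounded densities with compact support.

\subsection{Sharp learning equivalence and nonequivalence}

Write $\TV{\mP-\mP'}=\sup_A|\mP(A)-\mP'(A)|$. For observations $X\sim\mP_\theta$ and $X'\sim\mP'_\theta$, the deficiency and the Le Cam distance are
\[
\gimel(X,X')=\inf_{\cK}\sup_{\theta\in\Theta}\TV{\cK\mP_\theta-\mP'_\theta},\qquad
\mho(X,X')=\max\{\gimel(X,X'),\gimel(X',X)\},
\]
where $\cK$ runs over Markov kernels that do not depend on $\theta$ (see \cite{lecam}). Define
\begin{equation}\label{cr}
c_r=\frac1{\pi^2r}\int_0^{\pi/2}\frac{|\sin2rk|}{\sin k\,\sqrt{1-\cos^2\kappa\,\sin^2k}}\,dk .
\end{equation}
For $r=1$ the integral is elementary. In general the weight multiplying $|\sin 2rk|$ is $1/k+O(1)$, and $|\sin|$ has mean $2/\pi$. Hence
\begin{equation}\label{crasy}
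c_1=\frac{\pi-2\kappa}{\pi^2\cos\kappa},\qquad c_r=\frac{2\log r}{\pi^3r}+O(r^{-1}).
\end{equation}
The positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on $\kappa$. We write $A\asymp B$ when $cB\le A\le CB$. Both theorems hold in the range
\begin{equation}\label{range}
t\ge t_0,\qquad t^{-1}\log^2t\le\epsilon\le\epsilon_0,
\end{equation}
for a suitable $\epsilon_0\in(0,1/4]$ depending on $\kappa$, and a suitable $t_0$ depending on $\kappa$ and $\rho_0$.

\begin{thm}\label{thm1}
Under (\ref{range}), for all $1\le r\le t$,
\begin{equation}\label{rate}
\mho(X^q_{t,r},X^c_t(\epsilon))\asymp\frac{\log(2r)}r+\sqrt{\frac rt}+\sqrt\epsilon ,
\end{equation}
and
\begin{equation}\label{exact}
-Ct^{-1/3}\le\mho(X^q_{t,r},X^c_t(\epsilon))-c_r\le C\Big(t^{-1/3}+\sqrt{\frac rt}+\sqrt\epsilon\Big).
\end{equation}
In particular, without randomization,
\begin{equation}\label{raw}
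\mho(X^q_t,X^c_t(\epsilon))=\frac{\pi-2\kappa}{\pi^2\cos\kappa}+O(t^{-1/3}+\sqrt\epsilon).
\end{equation}
\end{thm}

The second theorem allows any randomization. We write $\cK X$ for the output of a kernel $\cK$ applied to $X$.

\begin{thm}\label{thm2}
Under (\ref{range}),
\begin{equation}\label{best}
\gimel(X^q_t,X^c_t(\epsilon))\asymp\inf_{\cK}\mho(\cK X^q_t,X^c_t(\epsilon))\asymp t^{-1/3}+\sqrt\epsilon .
\end{equation}
The order of the infimum is attained by adding to $X^q_t$ two independent variables, each uniform on $\{1-r,3-r,\dots,r-1\}$, with $r=\lceil t^{1/3}\rceil$.
\end{thm}

\subsection{Implications of the sharp rates}

Within the range of Theorem \ref{thm1}, the two experiments are asymptotically equivalent if and only if
\[
r\to\infty,\qquad r/t\to0,\qquad \epsilon\to0 .
\]
The sufficiency of a growing window was suggested without proof in \cite{wang}. For fixed $\eta\in(0,1]$ and $\epsilon\le\epsilon_0$, both the upper and the lower limit of $\mho(X^q_t(\eta),X^c_t(\epsilon))$ have order $\eta^{1/2}+\epsilon^{1/2}$. So (\ref{rate}) contains the first part of Wang's theorem and shows that it is sharp.

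By (\ref{exact}), the best constant in the second part is $c_0=c_1$, and the loss $O(\epsilon^{1/2})$ in the lower bound can be removed. The value of $c_1$ increases from $1/(\sqrt2\pi)\approx0.225$ to $1/\pi\approx0.318$ as $\kappa$ decreases from $\pi/4$ to $0$. These statements about limits do not need (\ref{init}). Indeed, any fixed $\rho_0$ can be approximated in total variation by densities satisfying (\ref{init}), and only $t_0$ depends on the approximant.

The theorems also tell us how to randomize. Suppose $\epsilon\le t^{-2/3}$. The best uniform window has $r\asymp t^{1/3}(\log t)^{2/3}$ and gives a distance of order $(t^{-1}\log t)^{1/3}$. The triangular window of Theorem \ref{thm2} removes the logarithm, and no kernel does better. By applying the kernels to each coordinate, we see that equivalence then persists for $o(t^{1/3})$ independent copies.

The proofs explain the two obstructions. The phase of the oscillation of the walk responds to changes of order $1/t$ in the coin, to which the Langevin observation is almost insensitive. This produces $c_r$. In the other direction, the Konno density is unbounded at $\pm a$, while the peaks of the rescaled walk have height $O(t^{1/3})$. The Konno distribution therefore locates $a$ to very high accuracy more often than the walk can, and this produces $t^{-1/3}$.

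\section{Concluding remarks}

We have found the order of the Le Cam distance between a randomized coined walk and the associated Langevin dynamics, its exact limit for each fixed window, and the optimal order over all randomizations. We have not found the leading constant in (\ref{best}). The range $\epsilon<t^{-1}\log^2t$, which includes the unregularized dynamics, is also left open. The lower bound of order $\sqrt\epsilon$ uses the particular regularization of \cite{wang}, whereas the lower bounds $c_r-Ct^{-1/3}$ and $ct^{-1/3}$ hold, by the same proofs, for an exact sample from the Konno distribution.

\section*{Appendix: Proofs of Theorems \ref{thm1} and \ref{thm2}}

\subsection*{A1. Notations, standard tools, and the proof plan}

Set $\tau=t^{-2/3}$. For an integer $n$ we always write $x=n/t$, and for real $x$ we write
\[
d=a-|x|
\]
for the signed distance to the edge. Congruences are modulo $2$. Let $\mL$ be the law of $X^c_t(\epsilon)/t$, and let $\mQ_\epsilon$ be the image of $g_\epsilon$ under $\cT$, with $\mQ_0=\mQ$. For $n\equiv t$ put
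\[
p(n)=\Pr(X^q_t=n),\qquad q(n)=\mQ\big((x-1/t,\,x+1/t]\big),
\]
and let both vanish for the other $n$. The $\ell^1(\mathbb Z)$ norm is $\|\cdot\|_1$, so that $\|p-q\|_1=2\TV{p-q}$.

Let $M_r$ denote convolution with the uniform law on $\{1-r,3-r,\dots,r-1\}$. The variable $X^q_{t,r}$ is the sum of a variable with law $M_rp$ and an independent fair bit, and the bit can be read from the parity of the sum. We may therefore replace $X^q_{t,r}$ by $M_rp$ in all deficiencies.

For lower bounds we use the subfamily in which all phases vanish and $\vartheta=\phi/2$. It has $s=1$ and is indexed by $a\in\cI=[\sin\kappa,\cos\kappa]$. A subscript $a$, as in $p_a$ or $\mL_a$, refers to this subfamily.

By (\ref{konno}), $f\le Cd^{-1/2}$ and $|f'|\le Cd^{-3/2}$ for $d>0$. Hence, for $h>0$,
\begin{equation}\label{modulus}
\sup_z\mQ([z,z+h])\le C\sqrt h,\qquad \int|f(x+h)-f(x)|\,dx\le C\sqrt h .
\end{equation}
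We often use the bound $t^{-1}\sum_{n:\,d\ge\delta}d^{-\nu}\le C\delta^{1-\nu}$, valid for $\delta\ge\tau$ and $\nu\in\{3/2,2\}$. We also use three classical estimates.
\begin{itemize}
\item[(T1)] {\em Van der Corput's lemma} \cite[Chapter VIII, \S1.2]{stein}. Let $j\in\{1,2,3\}$. If $\Phi$ is real and $|\Phi^{(j)}|\ge\lambda$ on an interval, with $\Phi'$ monotone when $j=1$, then over that interval $|\int e^{i\Phi}F|\le C\lambda^{-1/j}(\sup|F|+\int|F'|)$.
\item[(T2)] {\em Stationary phase} \cite[Theorem 7.7.5]{hormander}. Let $\Phi$ (real) and $F$ range over bounded sets of smooth functions on a fixed bounded interval, with $F$ supported in a fixed compact subset of its interior. If $\Phi'(\xi_0)=0$ and $|\Phi'(\xi)|\ge c|\xi-\xi_0|$, then uniformly for $\lambda\ge c$,
\[
\int e^{i\lambda\Phi}F=\Big(\frac{2\pi}{\lambda|\Phi''(\xi_0)|}\Big)^{1/2}e^{i\lambda\Phi(\xi_0)+\frac{i\pi}4\sgn\Phi''(\xi_0)}F(\xi_0)+O(\lambda^{-3/2}).
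\]
\item[(T3)] {\em Second derivative test} \cite[Theorem 5.9]{titchmarsh}. If $\Phi$ is real and $|\Phi''|\asymp\lambda$ on an interval of length at most $N$, where $N\ge1$, then the sum of $e^{i\Phi(j)}$ over the integers of the interval is $O(N\lambda^{1/2}+\lambda^{-1/2})$.
\end{itemize}

Section A2 compares $\mL$ with $\mQ$. Section A3 describes $M_r(p-q)$ up to an $\ell^1$ error $O(t^{-1/3})$. Section A4 deduces the upper bounds. Sections A5 and A6 bound the two deficiencies from below, and Section A7 combines the estimates.

\subsection*{A2. Total variation norm results for the Langevin dynamics}

\begin{lem}\label{lem-reg}
Uniformly for $0\le\epsilon\le1/4$, $\theta\in\Theta$ and $a,a'\in\cI$,
\[
\TV{\mQ_\epsilon-\mQ}\le C\sqrt\epsilon,\qquad \TV{\mQ_{\epsilon,a}-\mQ_{\epsilon,a'}}\le C|a-a'|^{1/2}.
\]
\end{lem}

\begin{proof}
By (\ref{gdef}), $g\le C|y|^{-1/2}e^{-|y|/2}$ and $|g'|\le C|y|^{-3/2}e^{-|y|/2}$. The term containing $s$ is odd, so the flattened interval has mass $\asymp\sqrt\epsilon$, and on it $g_\epsilon\asymp\epsilon^{-1/2}$. This proves the first bound.

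At fixed $s$ we have $|\partial_ag|\le Cg$, and flattening is an $L^1$ contraction. So replacing $a$ by $a'$ in $g_\epsilon$ costs $O(|a-a'|)$. Replacing $a$ by $a'$ in $\cT$ translates $\log|x|$ by $h=|\log(a/a')|$ on each half-line. The function $g_\epsilon$ has mass $O(\sqrt h)$ on $\{|y|\le2h\}$ and variation $O(h^{-1/2})$ on $\{|y|\ge h\}$, so the translation costs $O(\sqrt h)$.
\end{proof}

\begin{lem}\label{lem-mix}
Under (\ref{range}), $\sup_\theta\TV{\mL-\mQ_\epsilon}\le1/t$.
\end{lem}

\begin{proof}
We modify the $L^2$ norm by a correction term, following the method of \cite{dms,herau}. Near the origin our correction is built from a function of the energy, so that no derivative of $\Psi$ is needed there.

{\em Step 1: setting.} Since $g\ge c|y|^{1/2}$ for $|y|\le3$, we have, uniformly in $\sigma$ and $\theta$,
\begin{equation}\label{gt}
c\sqrt\epsilon\le\tilde g\le C/\sqrt\epsilon\quad(|y|\le2),\qquad
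\tilde g\asymp e^{-|y|},\quad|\Psi'|\le C\quad(|y|\ge1).
\end{equation}
Let $H=\Psi(y)+v^2/2$, and let $\mu=(2\pi)^{-1/2}e^{-H}$ be the invariant density. In this proof, norms and inner products are those of $L^2(\mu)$, and a bar denotes the standard Gaussian average in $v$. The generator is $T+\partial_v^2-v\partial_v$, where $T=v\partial_y-\Psi'\partial_v$ is antisymmetric and $TH=0$. Gaussian integration by parts and the Gaussian Poincar\'e inequality give
\begin{equation}\label{flux}
\tilde g\,\overline{TF}=(\tilde g\,\overline{vF})',\qquad \overline{vF}=\overline{\partial_vF},\qquad\|F-\bar F\|\le\|\partial_vF\| .
\end{equation}

{\em Step 2: a function with unit flux.} Let $H_0=\max_{|y|\le2}\Psi$. Fix a smooth $j\ge0$ supported in $[1,2]$ with $\sqrt{2/\pi}\int j(z)e^{-z}dz=1$. Fix also a smooth cutoff $\beta(y)$ equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Define
\[
\zeta_0=\sgn(v)\,e^{H_0}j(H-H_0)\quad(|y|\le2),\qquad \zeta=\beta\zeta_0+(1-\beta)v/\tilde g .
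\]
On the support of $\zeta_0$ we have $\sqrt2\le|v|\le C\sqrt{\log(1/\epsilon)}$. So $\zeta$ is smooth and odd in $v$, and $T\zeta_0=0$. The substitution $z=H-H_0$ gives $\tilde g\,\overline{v\zeta_0}=1$. Therefore
\[
\tilde g\,\overline{v\zeta}=1,\qquad T\zeta=v\beta'(\zeta_0-v/\tilde g)+(1-\beta)(v^2-1)\Psi'/\tilde g .
\]
Put
\[
\Xi(y)=\tilde g\;\overline{(1+v^2)\zeta^2+(\partial_v\zeta)^2+(T\zeta)^2}.
\]
On the support of $\zeta_0(y,\cdot)$ we have $\mu\le e^{-H_0}$, $\int|v|\,dv\le2$, and $(1+v^2)\zeta_0^2+(\partial_v\zeta_0)^2\le Cv^2e^{2H_0}$. With (\ref{gt}) this gives $\Xi\le C\epsilon^{-1/2}\sqrt{\log(1/\epsilon)}$ for $|y|\le2$. For $|y|>2$ we have $\Xi\le C/\tilde g$.

{\em Step 3: the correction.} Keep the potential fixed and let $t$ denote running time. Let $F=F_t$ solve the backward equation, starting from a $\mu$-centered $F_0$ that is bounded together with all its derivatives. The drift has bounded derivatives of all orders, so $F_t$ keeps these properties, locally uniformly in time. This justifies the integrations by parts below. Set
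\[
G(y)=\int_{-\infty}^y\bar F\tilde g=-\int_y^\infty\bar F\tilde g,\qquad R=G\zeta .
\]
Then $|G|\le\|\bar F\|$. For $y>2$, (\ref{gt}) gives
\[
|G(y)|\,\tilde g(y)^{-1/2}\le C\int_y^\infty e^{-(z-y)/2}|\bar F(z)|\,\tilde g(z)^{1/2}dz,
\]
and similarly for $y<-2$. By Young's inequality, $\int_{|y|>2}G^2/\tilde g\le C\|\bar F\|^2$. Hence, with $\Lambda^2=C\epsilon^{-1}\sqrt{\log(1/\epsilon)}\ge1$,
\[
\sup_y\tilde g\,\Xi\le\Lambda^2,\qquad\int G^2\,\Xi\,dy\le\Lambda^2\|\bar F\|^2 .
\]
We have $TR=\bar F\tilde gv\zeta+G\,T\zeta$. By (\ref{flux}), $\overline{TR}=\bar F$ and $\partial_tR=\tilde g\,\overline{\partial_vF}\,\zeta$. Thus
\[
\|R\|\le\Lambda\|\bar F\|,\quad\|\partial_vR\|\le\Lambda\|\bar F\|,\quad\|TR\|\le2\Lambda\|\bar F\|,\quad\|\partial_tR\|\le\Lambda\|\partial_vF\| .
\]
Since $\partial_tR$ is odd in $v$,
\begin{align*}
\frac d{dt}\langle F,R\rangle
&=-\|\bar F\|^2-\langle F-\bar F,TR\rangle-\langle\partial_vF,\partial_vR\rangle+\langle F-\bar F,\partial_tR\rangle\\
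&\le-\|\bar F\|^2+3\Lambda\|\bar F\|\|\partial_vF\|+\Lambda\|\partial_vF\|^2
\le-\tfrac12\|\bar F\|^2+6\Lambda^2\|\partial_vF\|^2 .
\end{align*}
Also $\frac d{dt}\|F\|^2=-2\|\partial_vF\|^2$. The quantity $\mathcal E=\|F\|^2+\langle F,R\rangle/(6\Lambda^2)$ lies between $\frac56\|F\|^2$ and $\frac76\|F\|^2$, and it satisfies $\mathcal E'\le-\|F\|^2/(12\Lambda^2)$. We conclude that
\[
\|F_t\|\le2e^{-t/(28\Lambda^2)}\|F_0\| .
\]

{\em Step 4: total variation.} By (\ref{init}) and (\ref{gt}), $\|\rho_0/\mu\|\le C_{\rho_0}\epsilon^{-1/4}$. Since $EF_0(Y_t,V_t)=\langle F_t,\rho_0/\mu\rangle$, the total variation distance between the law of $Y_t$ and $\tilde g$ is at most
\[
C_{\rho_0}\epsilon^{-1/4}e^{-t/(28\Lambda^2)}\le C_{\rho_0}t^{1/4}e^{-c\log^{3/2}t}
\]
under (\ref{range}). As $g_\epsilon$ has variation $O(\epsilon^{-1/2})$, we also have $\int|\tilde g-g_\epsilon|\le C\sigma\epsilon^{-1/2}\le Ct^{-3/2}$. So the law of $Y_t$ is within $1/t$ of $g_\epsilon$ for $t\ge t_0$. By lower semicontinuity, the same is true of weak limit points as $\sigma\to0$. Applying $\cT$ finishes the proof.
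\end{proof}

Lemma \ref{lem-mix} is the only property of the dynamics used below.

\subsection*{A3. Total variation norm results for quantum walk}

We start from the usual Fourier representation \cite{ambainis,gjs}. Let
\[
\bE(\xi)=\diag(e^{i\xi},e^{-i\xi}),\qquad \bC=\begin{pmatrix}a&b\\b&-a\end{pmatrix},\qquad\bD=\begin{pmatrix}0&i\\-i&0\end{pmatrix}.
\]
One step multiplies $\sum_ne^{in\xi}\psi_t(n)$ by $\bE(\xi)\bU=\bE(-\gamma)\bE(\xi+\gamma_1)\bC\bE(\gamma)$, where $\gamma=(\gamma_1-\gamma_2)/2$. So $p$ is also the position law for the coin $\bC$ and the initial state $\chi=\bE(\gamma)\varphi$. The matrices $\bC$, $\bD$ and $-i\bC\bD$ are anticommuting Hermitian involutions. We have $\chi^\dagger\bC\chi=s$, and the real number $s'=-i\chi^\dagger\bC\bD\chi$ satisfies $s^2+s'^2\le1$. Define
\[
\omega(\xi)=\arcsin(a\sin\xi),\qquad\Pi(\xi)=\frac12\Big(\bI+\frac{\cos\xi\,\bC+b\sin\xi\,\bD}{\cos\omega(\xi)}\Big).
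\]
Then $\Pi(\xi)$ and $\Pi(\xi+\pi)$ are complementary orthogonal projections, and
\[
\bE(\xi)\bC=ia\sin\xi\,\bI+\cos\xi\,\bC+b\sin\xi\,\bD=e^{i\omega(\xi)}\Pi(\xi)-e^{i\omega(\xi+\pi)}\Pi(\xi+\pi).
\]
Fourier inversion gives, for $n\equiv t$,
\begin{equation}\label{fourier}
p(n)=\frac1{\pi^2}\Big\|\int_{-\pi}^\pi e^{it\Phi(\xi)}\Pi(\xi)\chi\,d\xi\Big\|^2,\qquad\Phi(\xi)=\omega(\xi)-x\xi .
\end{equation}
Note that
\begin{equation}\label{omega}
\omega'(\xi)=\frac{a\cos\xi}{\sqrt{b^2+a^2\cos^2\xi}},\qquad\omega''(\xi)=-\frac{ab^2\sin\xi}{\cos^3\omega(\xi)} .
\end{equation}

For $|x|<a$, let $k\in(0,\pi)$ solve $\omega'(k)=x$, and put
\[
S=\omega(k)-xk,\qquad u=\frac xa=\frac{\cos k}{\cos\omega(k)},\qquad w=\sqrt{1-u^2}=\frac{b\sin k}{\cos\omega(k)} .
\]
Then $\sin k\asymp w\asymp\sqrt d$, and direct calculation gives
\begin{equation}\label{ident}
|\omega''(k)|=\frac{aw^2}{\sin k\cos\omega(k)},\quad f=\frac{1+us}{\pi|\omega''(k)|},\quad
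\partial_xS=-k,\quad\partial_aS=\frac{\sqrt{a^2-x^2}}{ab}.
\end{equation}
In particular $\partial_x^2S=1/|\omega''(k)|\asymp d^{-1/2}$ and $|\partial_ak|\le Cd^{-1/2}$. Finally, define
\[
A=-\frac{u+s+is'w}{4\pi aw^2},\qquad W_r=\frac{2i\sin2rk}r\,A .
\]
Let $\partial$ stand for $\partial_x$, or for $\partial_a$ at fixed $s,s'$. Since $|\sin2rk|\le2r\sin k$, we have, uniformly in $r$,
\begin{equation}\label{bounds}
|A|\le\frac Cd,\qquad|\partial A|\le\frac C{d^2},\qquad|W_r|\le C\min\Big\{\frac1{\sqrt d},\frac1{rd}\Big\},\qquad|\partial W_r|\le\frac C{d^{3/2}} .
\end{equation}

For a fixed coin, estimates such as (i) and (ii) below are known \cite{kdsu,su,st}. We give a proof because we need uniformity in $\theta$.

\begin{lem}\label{lem-local}
The following hold uniformly for $\theta\in\Theta$ and $n\equiv t$.
\begin{itemize}
\item[(i)] If $d\ge\tau$, then $p(n)=\frac2t\{f+\re(W_1e^{2itS})\}+O(t^{-2}d^{-2})$.
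\item[(ii)] Always $p(n)\le C\min\{t^{-2/3},\,t^{-1}|d|^{-1/2}\}$. If $d<0$, then $p(n)\le C(td)^{-2}$.
\item[(iii)] If $s=1$ and $n\le0$, then $p(n)\le C/t$.
\end{itemize}
\end{lem}

\begin{proof}
(i) We claim that the integral in (\ref{fourier}) equals
\begin{equation}\label{sp}
\Big(\frac{2\pi}{t|\omega''(k)|}\Big)^{1/2}\Big\{e^{i(tS-\pi/4)}\Pi(k)\chi+e^{-i(tS-\pi/4)}\Pi(-k)\chi+O(t^{-1}d^{-3/2})\Big\}.
\end{equation}
Only the smoothness and periodicity of the amplitude will be used, so the substitution $\xi\mapsto\pi-\xi$ lets us assume $k\le\pi/2$. Then $d\asymp k^2$. By (\ref{omega}), $\Phi'(\xi)$ is $\cos\xi-\cos k$ times a function that is smooth in $(\xi,k,a)$ and of order one. For $k\ge1/2$, the claim follows from (T2) and a partition of unity.

For $k<1/2$, split the integral with a fixed smooth cutoff in $z=\xi/k$ that equals $1$ for $|z|\le2$ and vanishes for $|z|\ge3$. The phases $z\mapsto k^{-3}\Phi(kz)$ form a bounded set of smooth functions, with uniformly nondegenerate critical points at $z=\pm1$ and no others. So (T2), with $\lambda=tk^3\ge c$, shows that the inner part equals (\ref{sp}). On the outer part, $|\Phi'|\asymp\xi^2$. There, for $j\le2$, the $j$th derivatives of $1/\Phi'$ and of the amplitude are $O(|\xi|^{-2-j})$ and $O(|\xi|^{-j})$, respectively. The integrand is periodic, so two integrations by parts bound this part by $Ct^{-2}\int_{2k}^\pi\xi^{-6}d\xi\le Ct^{-2}k^{-5}$. This is absorbed by the error term in (\ref{sp}), and the claim follows.

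Now $\Pi(\pm k)=\frac12(\bI+u\bC\pm w\bD)$. Therefore
\[
\|\Pi(k)\chi\|^2+\|\Pi(-k)\chi\|^2=1+us,\qquad\Pi(-k)\Pi(k)=\tfrac u2(u\bI+\bC+w\bC\bD).
\]
The squared norm of the main term in braces in (\ref{sp}) is thus
\[
1+us+\re\{-iu(u+s+is'w)e^{2itS}\}.
\]
By (\ref{ident}), $W_1=-iu(u+s+is'w)/(\pi|\omega''(k)|)$. This proves (i).

(ii) Since $|\omega''|+|\omega'''|\ge c$, (T1) gives $p(n)\le Ct^{-2/3}$. If $d<0$, then $|\Phi'|\ge|d|$, and $\Phi'$ is monotone on $[-\pi,0]$ and on $[0,\pi]$. So (T1) gives $p(n)\le C(td)^{-2}$. The bound $Ct^{-1}|d|^{-1/2}$ follows from these two bounds when $d<\tau$, and from (i) when $d\ge\tau$.

(iii) For $|\xi|\le\pi/4$ we have $\Phi'\ge c$, so this range contributes $O(1/t)$ to the integral. Since $s=1$, we have $\bC\chi=\chi$ and hence $\Pi(\pi)\chi=0$. Split the remaining range into dyadic pieces $\lambda\le\pi-|\xi|\le2\lambda$. On each piece $|\Phi''|\ge c\lambda$, and the amplitude has supremum and variation $O(\lambda)$. By (T1) the piece contributes $O(\lambda(t\lambda)^{-1/2})$. These contributions sum to $O(t^{-1/2})$.
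\end{proof}

We next determine the effect of a window. Put $\delta_r=2\max\{\tau,r^2\tau^2\}$, so that $\delta_r\ge2\tau$ and $\delta_r\ge2r/t$. Define
\[
o_r(n)=\tfrac2t\re(W_re^{2itS})\,1\{d\ge\delta_r,\ n\equiv t+r-1\}.
\]

\begin{lem}\label{lem-window}
Uniformly for $\theta\in\Theta$ and $r\ge1$,
\begin{equation}\label{one}
\|M_r(p-q)-o_r\|_1\le Ct^{-1/3}.
\end{equation}
If $r=\lceil t^{1/3}\rceil$, then also $\|M_r^2(p-q)\|_1\le Ct^{-1/3}$.
\end{lem}

\begin{proof}
We write the oscillation as a discrete derivative. For all integers $n$, let
\[
Z(n)=\tfrac2tAe^{2itS}1\{d\ge\tau\},\qquad\nabla Z(n)=Z(n-1)-Z(n+1).
\]
Suppose that both $n$ and $n-j$ lie in $\{d\ge\tau\}$ and that $|j|\le td/2$, with $d$ evaluated at $n$. Taylor's formula, (\ref{ident}) and (\ref{bounds}) give
\begin{equation}\label{taylor}
Z(n-j)=e^{2ijk}Z(n)+O\Big(\frac{|j|}{t^2d^2}+\frac{j^2}{t^2d^{3/2}}\Big).
\end{equation}

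Let $\Delta=p-q-\re\nabla Z$ for $n\equiv t$, and $\Delta=0$ otherwise. For $d\ge\tau+1/t$ we have $q(n)=\frac2tf+O(t^{-2}d^{-3/2})$. So Lemma \ref{lem-local}(i) and (\ref{taylor}) with $j=\pm1$ give $\Delta=O(t^{-2}d^{-2})$ there, and these terms sum to $O(t^{-1/3})$. On the set $\{d<\tau+1/t\}$, the mass of $q$ is $O(t^{-1/3})$ by (\ref{modulus}), and so is the mass of $p$ by Lemma \ref{lem-local}(ii). On this set $\nabla Z$ has $O(1)$ nonzero values, each $O(1/(t\tau))=O(t^{-1/3})$. Hence $\|\Delta\|_1\le Ct^{-1/3}$.

For $n\equiv t+r-1$, the average over the window telescopes:
\begin{equation}\label{tele}
M_r(p-q)(n)=\tfrac1r\re\{Z(n-r)-Z(n+r)\}+M_r\Delta(n).
\end{equation}
When $d\ge\delta_r$, we may use (\ref{taylor}) with $j=\pm r$. The first term on the right of (\ref{tele}) is then $o_r(n)+O(t^{-2}d^{-2}+rt^{-2}d^{-3/2})$. The errors sum to at most
\[
C\Big(\frac1{t\delta_r}+\frac r{t\sqrt{\delta_r}}\Big)\le Ct^{-1/3}.
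\]
It remains to treat $\{d<\delta_r\}$. If $r\le t^{1/3}$, then $\delta_r=2\tau$, and the sum of $|M_r(p-q)|$ over this set is at most $\sum_{d\le4\tau}(p+q)\le Ct^{-1/3}$. If $r>t^{1/3}$, the first term in (\ref{tele}) contributes at most
\[
\frac2r\sum_{d\le2\delta_r}|Z|\le\frac Cr\log\frac{2\delta_r}\tau=\frac Cr\log(4r^2t^{-2/3})\le Ct^{-1/3}.
\]
This proves (\ref{one}).

Now let $r=\lceil t^{1/3}\rceil$, so that $\delta_r\asymp\tau$. By (\ref{tele}), $\|M_r^2(p-q)\|_1\le\frac2r\|M_rZ\|_1+\|\Delta\|_1$. It suffices to show that $\|M_rZ\|_1\le C$. The set $\{d<\delta_r\}$ contributes at most $\sum_{d\le2\delta_r}|Z|\le C$. On $\{d\ge\delta_r\}$, (\ref{taylor}) gives
\[
M_rZ=\frac{\sin2rk}{r\sin2k}\,Z+O\Big(\frac r{t^2d^2}+\frac{r^2}{t^2d^{3/2}}\Big).
\]
The errors sum to $O(r/(t\tau)+r^2/(t\sqrt\tau))=O(1)$. The ratio of sines has modulus at most $1$, and at most $C/(r\sqrt d)$ when $|x|>a/2$. So the main terms sum to $O(1+1/(r\sqrt\tau))=O(1)$.
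\end{proof}

Put $c_r(\theta)=\pi^{-1}\int_{-a}^a|W_r|\,dx$. Changing the variable to $k$ and using (\ref{ident}), we find
\[
c_r(\theta)=\frac1{2\pi^2r}\int_0^\pi\frac{|\sin2rk|\;|u+s+is'w|}{\sin k\,\sqrt{1-a^2\sin^2k}}\,dk .
\]
Here $|u+s+is'w|^2\le(u+s)^2+(1-s^2)(1-u^2)=(1+us)^2$, with equality if $s=1$. The term $us$ is odd under $k\mapsto\pi-k$, and the remaining integral increases with $a$. Comparison with (\ref{cr}) gives
\begin{equation}\label{sup}
c_r(\theta)\le c_r,\qquad\mbox{with equality if } s=1\mbox{ and }a=\cos\kappa .
\end{equation}

\begin{lem}\label{lem-size}
Uniformly for $\theta\in\Theta$, $r\ge1$ and $\delta\in[\delta_r,2\delta_r]$,
\begin{align}
\frac2t\sum_{n\equiv t+r-1,\ d\ge\delta}|W_r|&=\pi c_r(\theta)+O(t^{-1/3}),\label{riemann}\\
\TV{M_rp-M_rq}&=c_r(\theta)+O(t^{-1/3}).\label{size}
\end{align}
\end{lem}

\begin{proof}
By (\ref{bounds}), the sum in (\ref{riemann}) differs from $\int_{d\ge\delta}|W_r|\,dx$ by $O(t^{-1}\delta^{-1/2})$. The omitted part of the integral is at most
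\[
C\int_0^{2\delta_r}\min\{\lambda^{-1/2},(r\lambda)^{-1}\}\,d\lambda .
\]
This is $O(\sqrt\tau)$ if $r\le t^{1/3}$, and $O(r^{-1}\log(4r^4t^{-4/3}))$ otherwise. Both are $O(t^{-1/3})$, which proves (\ref{riemann}).

By (\ref{one}), it remains to show that $\|o_r\|_1=2c_r(\theta)+O(t^{-1/3})$. We use exponential sums, as was done for the weak limit in \cite{su,st}. The Fourier series of $|\cos|$ gives
\[
|\re(ze^{i\alpha})|=\frac2\pi|z|+\sum_{m\ne0}\nu_m\,h_m(z)\,e^{2im\alpha},\qquad h_m(z)=|z|(z/|z|)^{2m},
\]
where $|\nu_m|\le Cm^{-2}$, $h_m(0)=0$, and $h_m$ is Lipschitz with constant $C|m|$. Take $z=W_r$ and $\alpha=2tS$. By (\ref{riemann}), the constant term contributes $2c_r(\theta)+O(t^{-1/3})$ to $\|o_r\|_1$, and the terms with $|m|>t^{1/3}$ contribute $O(t^{-1/3})$.

For each remaining $m$, split the sum over $n$ by the sign of $n$ and into dyadic blocks $\lambda\le d<2\lambda$, with $\tau\le\lambda\le1$. A block has $O(t\lambda)$ terms. On it, the phase $4mtS$ has second derivative of order $|m|/(t\sqrt\lambda)$ in the summation index, and $h_m(W_r)$ has supremum and variation $O(|m|\lambda^{-1/2})$. By (T3) and partial summation,
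\begin{align*}
\Big|\frac2t\sum_{\rm block}h_m(W_r)e^{4imtS}\Big|
&\le\frac{C|m|}{t\sqrt\lambda}\Big\{t\lambda\Big(\frac{|m|}{t\sqrt\lambda}\Big)^{1/2}+\Big(\frac{t\sqrt\lambda}{|m|}\Big)^{1/2}\Big\}\\
&=Ct^{-1/2}\big(|m|^{3/2}\lambda^{1/4}+|m|^{1/2}\lambda^{-1/4}\big).
\end{align*}
The sum over the blocks is $O(t^{-1/2}|m|^{3/2}+t^{-1/3}|m|^{1/2})$. Multiplying by $m^{-2}$ and summing over $1\le|m|\le t^{1/3}$ gives $O(t^{-1/3})$.
\end{proof}

\subsection*{A4. Upper bounds for Le Cam distance}

As in \cite{wang}, we pass between discrete and continuous data by spreading and rounding. Let $\cS$ be the kernel that spreads the mass at $n$ uniformly over $(x-1/t,x+1/t]$. By (\ref{modulus}), $\TV{\cS q-\mQ}\le Ct^{-1/2}$. For $j=1,2$, the law $\cS M_r^jq$ is a mixture of translates of $\cS q$ by at most $2r/t$. So (\ref{modulus}) gives $\TV{\cS M_r^jq-\mQ}\le C\sqrt{r/t}$.

The law $M_r^jp$ is supported on a known parity class, and rounding to that class inverts $\cS$. Hence both deficiencies between the families $M_r^jp$ and $\mL$ are at most
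\[
\sup_\theta\TV{\cS M_r^jp-\mL}\le\sup_\theta\TV{M_r^jp-M_r^jq}+C\big(\sqrt{r/t}+\sqrt\epsilon\big),
\]
where we used Lemmas \ref{lem-reg} and \ref{lem-mix}. For $j=1$, (\ref{size}) and (\ref{sup}) give the upper bound in (\ref{exact}). For $j=2$ and $r=\lceil t^{1/3}\rceil$, Lemma \ref{lem-window} shows that the kernel described in Theorem \ref{thm2} satisfies
\begin{equation}\label{upper2}
\mho(\cK X^q_t,X^c_t(\epsilon))\le C(t^{-1/3}+\sqrt\epsilon).
\end{equation}

\subsection*{A5. Lower bound for the deficiency of the Langevin dynamics}

We prove the lower bound in (\ref{exact}) by showing that
\begin{equation}\label{lowosc}
\gimel(X^c_t(\epsilon),X^q_{t,r})\ge c_r-Ct^{-1/3}.
\end{equation}
The idea is to vary $a$ over a range in which $\mL_a$ barely moves while the phase $2tS$ makes many turns. Let $a_*=\cos\kappa$ and $a=a_*-\tau\xi$, where $\xi$ is random with a fixed smooth density $\varrho$ supported in $[0,1]$. Write $d_*=a_*-|x|$, let $W_*$ be the value of $W_r$ at $a_*$, and set
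\[
\mathcal N=\{n\equiv t+r-1:\ d_*\ge2\delta_r\}.
\]
On $\mathcal N$ we have $d\ge\delta_r$ and $d\asymp d_*$ for every value of $\xi$.

Fix a kernel $\cK$. By Lemmas \ref{lem-reg} and \ref{lem-mix}, both $\|\cK\mL_a-\cK\mL_{a_*}\|_1$ and $\|M_rq_a-M_rq_{a_*}\|_1$ are $O(\sqrt\tau)$. By (\ref{bounds}),
\[
\frac2t\sum_{\mathcal N}|W_r-W_*|\le\frac{C\tau}t\sum_{\mathcal N}d_*^{-3/2}\le C\sqrt\tau .
\]
The sequence $m=\cK\mL_{a_*}-M_rq_{a_*}$ does not depend on $\xi$. By (\ref{one}) and these bounds,
\begin{equation}\label{freeze}
\|M_rp_a-\cK\mL_a\|_1\ge\sum_{n\in\mathcal N}\Big|\frac2t|W_*|\cos\alpha_n(\xi)-m(n)\Big|-Ct^{-1/3},
\end{equation}
where $\alpha_n(\xi)=2tS+\arg W_*$, with $S$ evaluated at $(x,a)$. The formula for $\partial_aS$ in (\ref{ident}) gives
\[
|\alpha_n'|\asymp t\tau\sqrt{d_*}=\sqrt{d_*/\tau},\qquad|\alpha_n''|+|\alpha_n'''|\le C\sqrt{d_*/\tau}.
\]

We claim that, for every real $z$,
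\begin{equation}\label{median}
E|\cos\alpha_n(\xi)-z|\ge\frac2\pi-\frac{C\tau}{d_*}.
\end{equation}
It is enough to consider $|z|\le1$. The periodic function $F(\alpha)=|\cos\alpha-z|$ is at least $(\cos\alpha-z)\sgn\cos\alpha$, so its mean $F_0$ is at least $2/\pi$. Write $F=F_0+F_2''$, with $F_2$ periodic and bounded by an absolute constant. Two integrations by parts give
\[
\int\varrho\,F_2''(\alpha_n)\,d\xi=\int F_2(\alpha_n)\Big(\frac1{\alpha_n'}\Big(\frac\varrho{\alpha_n'}\Big)'\Big)'d\xi=O(\tau/d_*),
\]
which proves (\ref{median}).

Take expectations in (\ref{freeze}). Using (\ref{median}), (\ref{bounds}), (\ref{riemann}) and the equality case of (\ref{sup}), we obtain
\[
2\sup_a\TV{M_rp_a-\cK\mL_a}\ge\frac2\pi\cdot\frac2t\sum_{\mathcal N}|W_*|-\frac{C\tau}t\sum_{\mathcal N}d_*^{-3/2}-Ct^{-1/3}\ge2c_r-Ct^{-1/3}.
\]
Since $\cK$ was arbitrary, (\ref{lowosc}) follows.

\subsection*{A6. Lower bounds for the deficiency of quantum walk}

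Both lemmas of this section compare performance in locating the edge, averaged over $a\in\cI$.

\begin{lem}\label{lem-edge}
Let $N\ge1$, and let $(P_a)_{a\in\cI}$ be a measurable family of laws on $\{n\in\mathbb Z:|n|\le2t\}$ with $P_a(n)\le N/t$ for all $a$ and $n$. Then $\sup_a\TV{\cK P_a-\mQ_a}\ge c/N$ for every kernel $\cK$.
\end{lem}

\begin{proof}
For $0<h\le1$, (\ref{konno}) gives $\mQ_a([a-h,a])\ge c\sqrt h$. On the other hand, Fubini's theorem gives
\[
\int_\cI(\cK P_a)([a-h,a])\,da\le\frac Nt\sum_{|n|\le2t}\int_{\mathbb R}\cK(n,[a-h,a])\,da\le5Nh .
\]
So the supremum is at least $c\sqrt h-CNh$. Take $h$ to be a small constant times $N^{-2}$.
\end{proof}

By Lemma \ref{lem-local}(ii), we may take $P_a=p_a$ and $N=Ct^{1/3}$. With Lemmas \ref{lem-reg} and \ref{lem-mix}, this gives
\begin{equation}\label{lowairy}
\gimel(X^q_t,X^c_t(\epsilon))\ge ct^{-1/3}-C\sqrt\epsilon .
\end{equation}
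Next, $M_rq(n)\le r^{-1}\mQ([x-r/t,x+r/t])\le C(rt)^{-1/2}$ by (\ref{modulus}). So for $r\le t$ we may also take $P_a=M_rq_a$ and $N=C\sqrt{t/r}$. With (\ref{size}) and (\ref{sup}), this gives
\begin{equation}\label{lowwindow}
\gimel(X^q_{t,r},X^c_t(\epsilon))\ge c\sqrt{r/t}-c_r-C(t^{-1/3}+\sqrt\epsilon).
\end{equation}

Choose $c'>0$, depending only on $\kappa$, so that the right side of (\ref{lowairy}) is at least half of its first term whenever $\epsilon\le c'\tau$. The next lemma covers larger $\epsilon$.

\begin{lem}\label{lem-eps}
If $\epsilon_0$ is small enough and $c'\tau\le\epsilon\le\epsilon_0$, then $\sup_a\TV{\cK p_a-\mQ_{\epsilon,a}}\ge c\sqrt\epsilon$ for every kernel $\cK$.
\end{lem}

\begin{proof}
When $s=1$, the density $f$ vanishes at $-a$, while flattening places mass of order $\sqrt\epsilon$ next to that point. We reward outputs very close to $-a$ and penalize near misses. Let $N,N'\ge1$ be constants to be chosen. Until the last line of the proof, $c$ and $C$ do not depend on them. Put $\ell=N\epsilon$ and $\cI'=[\sin\kappa,\cos\kappa-4\ell]$. We will take $\epsilon_0$ small enough that $10\ell\le\min\{|\cI|,\sin\kappa\}$. Define $\Gamma_a:\mathbb R\to[-N',1]$ by
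\[
\Gamma_a(-z)=1\{z\in\cI'\}\,\big(1\{0<a-z<\epsilon\}-N'\,1\{3\ell\le a-z\le4\ell\}\big).
\]

The mass of $(-a,-a(1-\epsilon))$ under $\mQ_{\epsilon,a}$ is half of $\mQ_a(|x|>a(1-\epsilon))$, hence at least $c\sqrt\epsilon$. On this interval $\Gamma_a=1$, provided that $\sin\kappa+\epsilon\le a\le\cos\kappa-4\ell$. On $[-a+3\ell,-a+4\ell]$, the density of $\mQ_{\epsilon,a}$ is $f\le C\sqrt\ell$. Therefore
\begin{equation}\label{gainL}
\int_\cI\int\Gamma_a\,d\mQ_{\epsilon,a}\,da\ge c\sqrt\epsilon-CN'\ell^{3/2}.
\end{equation}
For the walk, Fubini's theorem gives
\begin{equation}\label{gainQ}
\int_\cI\int\Gamma_a\,d(\cK p_a)\,da\le\sum_{|n|\le t,\ n\equiv t}\max\Big\{0,\ \sup_{z\in\cI'}V(n,z)\Big\},
\end{equation}
where
\[
V(n,z)=\int_z^{z+\epsilon}p_a(n)\,da-N'\int_{z+3\ell}^{z+4\ell}p_a(n)\,da .
\]
There are three cases. If $x\le0$, then $V\le C\epsilon/t$ by Lemma \ref{lem-local}(iii). If $x>z+2\ell$, then $d\le-\ell$ in the first integral, and $V\le C\epsilon(t\ell)^{-2}$ by Lemma \ref{lem-local}(ii).

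In the last case, $0<x\le z+2\ell$, put $D=z+3\ell-x\ge\ell$. By Lemma \ref{lem-local}(ii), the first integral in $V$ is at most
\[
\frac Ct\int_{D-3\ell}^{D-2\ell}|\lambda|^{-1/2}d\lambda\le\frac{C\ell}{t\sqrt D}.
\]
In the second integral we have $D\le d\le2D$ and $f\ge cD^{-1/2}$. If $Nc'\ge1$, then $d\ge\tau$, and Lemma \ref{lem-local}(i) applies. One integration by parts, using (\ref{ident}) and (\ref{bounds}), shows that $\int W_1e^{2itS}da=O(1/(tD))$ over this range. Hence
\[
\frac t2\int_{z+3\ell}^{z+4\ell}p_a(n)\,da\ge\frac{c\ell}{\sqrt D}-\frac C{tD}\ge\frac{c\ell}{2\sqrt D}
\]
once $N$ is large, because $t\ell\sqrt D\ge t\ell^{3/2}\ge(Nc')^{3/2}$. We can therefore fix $N'$ so that $V\le0$ throughout this case.

The right side of (\ref{gainQ}) is now at most
\[
C\epsilon+\frac{C\epsilon}{t\ell^2}\le C\epsilon+\frac{C\sqrt\epsilon}{N^2c'^{3/2}} .
\]
Choose $N$ large, and then $\epsilon_0$ small. The left side of (\ref{gainL}) then exceeds the left side of (\ref{gainQ}) by at least $c\sqrt\epsilon/2$. This difference is at most $(1+N')|\cI|\sup_a\TV{\cK p_a-\mQ_{\epsilon,a}}$, which proves the lemma.
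\end{proof}

\subsection*{A7. Completion of the proofs of Theorems \ref{thm1} and \ref{thm2}}

Use (\ref{lowairy}) when $\epsilon\le c'\tau$, and Lemmas \ref{lem-eps} and \ref{lem-mix} when $\epsilon>c'\tau$. In both cases,
\begin{equation}\label{lowall}
\gimel(X^q_t,X^c_t(\epsilon))\ge c(t^{-1/3}+\sqrt\epsilon).
\end{equation}
Since kernels can be composed, $\gimel(X^q_t,X^c_t(\epsilon))\le\mho(\cK X^q_t,X^c_t(\epsilon))$ for every $\cK$. Together with (\ref{upper2}), this proves Theorem \ref{thm2}.

The two bounds in (\ref{exact}) were proved in Sections A4 and A5, and (\ref{raw}) is the case $r=1$. By (\ref{crasy}) and the positivity of $c_r$, we have $c_r\asymp r^{-1}\log(2r)$. Also $t^{-1/3}\le r^{-1}+\sqrt{r/t}$. So (\ref{exact}) implies the upper bound in (\ref{rate}).

For the lower bound, write $\mho=\mho(X^q_{t,r},X^c_t(\epsilon))$. Since $X^q_{t,r}$ is a randomization of $X^q_t$, (\ref{lowall}) gives $t^{-1/3}+\sqrt\epsilon\le C\mho$. Then (\ref{lowosc}) gives $c_r\le C\mho$, and (\ref{lowwindow}) gives $\sqrt{r/t}\le C\mho$. Adding these three inequalities proves (\ref{rate}) and completes the proof of Theorem \ref{thm1}. \qed

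\end{document}
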